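\documentclass[10pt,onecolumn,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{example}{Example}
\newcommand{\LL}{\mathbb{L}}
\newcomm\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Gr}{\mathcal{G}_{n,p}(\mathbb{L})}
\begin{document}

\title{Asymptotically Optimal Quantization on Grassmann Manifolds and MIMO Feedback in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper attains the distortion rate function of the real and complex Grassmann manifolds without exhaustive search. Fix $\epsilon>0$. For all large $n$, every $0<p<n$ and every rate of at least $\epsilon$ bits per real dimension, a deterministic quantizer is constructed whose squared chordal error on \emph{every} $p$-plane is at most $1+\epsilon$ times the optimal \emph{average} error for the uniform source. Encoding and decoding take polynomially many exact arithmetic operations and eigendecompositions, with constants depending on $\epsilon$. The construction solves a more general problem, the maximization of a log-determinant under a bit budget. As an application, a Multiple-Input Multiple-Output (MIMO) system with a large number $n$ of transmit antennas and at least $\epsilon n^2$ feedback bits comes within $\epsilon n$ nats of the information rate of the best covariance codebook of the same size and constant power, using a polynomial time feedback function. One codebook serves all right unitarily invariant fading laws with bounded received power per transmit antenna, including Rayleigh fading at fixed SNR and antenna ratio.
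\end{abstract}

\section{Introduction}

Let $\Gr$ be the Grassmann manifold of $p$-planes in $\LL^n$, with $\beta=1$ for $\LL=\RR$ and $\beta=2$ for $\LL=\CC$. Write $t=\beta p(n-p)$ for its real dimension and $\mu$ for its invariant probability measure. Two planes with principal angles $\theta_i$ are at chordal distance $d_c=(\sum_i\sin^2\theta_i)^{1/2}$. For a source $Q\sim\mu$, the distortion rate function is
\[
D^*(K)=\inf_{|\mathcal C|\le K}\E_Q\Big[\min_{P\in\mathcal C}d_c^2(P,Q)\Big].
\]
Dai, Liu and Rider \cite{DLR,DLRj} showed that a small ball has volume $\mu(B(\delta))\sim c_{n,p,\beta}\delta^t$. They deduced close bounds on $D^*(K)$ for large $K$ and applied them to MIMO systems with finite rate feedback. Larger balls are studied in \cite{BN,PWTC}, and the information rate of random precoder codebooks in \cite{SH}.

These achievability results use unstructured codebooks. When $p$ is proportional to $n$, one bit per dimension already means $e^{\Theta(n^2)}$ codewords to store and search for each channel realization. This has motivated many structured quantizers, based on Givens rotations \cite{RR}, search trees \cite{SM}, trellises \cite{CCLM}, companding \cite{DG} and the removal of one dimension at a time \cite{SR}. To our knowledge, no polynomial time scheme has been proved to approach $D^*$, or the optimal information rate, when $p$ is proportional to $n$ and the rate per dimension is finite. Efficient optimal codes for memoryless sources are known \cite{KU,VST}. But applying them to a basis of $Q$ describes $\beta np$ coordinates of an object that has only $\beta p(n-p)$.

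This paper gives such a scheme. Theorem \ref{thm:main} maximizes a log-determinant under a bit budget, for each input matrix separately. Theorem \ref{thm:gr} deduces that $D^*$ is attained within a factor $1+\epsilon$ in the worst case, for large $n$, all $p$ and all rates of at least $\epsilon t$ bits. Theorem \ref{thm:mimo} treats the MIMO information rate itself. There the benchmark is the best codebook of input covariances, with neither the power on/off strategy nor the chordal selection rule imposed.

The encoder picks one unit vector at a time and passes to its orthogonal complement, an architecture also used in \cite{SR}. The new ingredient is the selection rule. The value of the remaining problem is measured by a unitary integral that can be computed as a determinant. We show that this value depends, up to a small error, on boundedly many quadratic forms of the next vector, and that these forms can be prescribed efficiently at the optimal rate. The use of such a potential follows the method of conditional expectations \cite{Rag}. Coding at the price of a relative entropy, block by block, follows \cite{HJMR,HPH}, and the regularization in Section \ref{sec:proof} is borrowed from online optimization \cite{SS}.

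Time is counted in exact real operations (arithmetic, comparisons and elementary functions), with $O(n^3)$ charged for an $n\times n$ Hermitian eigendecomposition or singular value decomposition. The algorithms use finitely many look-up tables, which do not depend on the dimensions or the rate. A string of $j$ bits is said to have \emph{length} $j\ln2$.

\section{Deflation of the Log-Determinant}\label{sec:defl}

This section shows how the value of the problem changes when one vector is fixed. Throughout, $\kappa\ge1$, the matrix $A$ is $m\times m$ and Hermitian with eigenvalues $a_1\ge\dots\ge a_m$ in $[1/\kappa,\kappa]$, and $s\in[0,\kappa]^m$. For unitary $U$ and $\tau\ge0$ put
\[
f(A,s,U)=\ln\det\big(I+AU\operatorname{diag}(s)U^\dagger\big),\qquad
Z_\tau(A,s)=\E\,e^{\tau f(A,s,U)}.
\]
The expectation is over the \emph{complex} unitary group, even if $A$ is real. For integer $\tau$ and $N=\tau+m-1$,
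\begin{equation}\label{eq:Z}
Z_\tau(A,s)=\det\Big[\sum_{k=0}^N\binom Nk h_{k-i}(a)h_{k-j}(s)\Big]_{i,j=0}^{m-1}\Big/\prod_{k=0}^{m-1}\binom Nk,
\end{equation}
where $h_k$ is the complete homogeneous symmetric polynomial ($h_k=0$ for $k<0$). This is a form of the Gross--Richards formula \cite{GR}. Indeed, with $\mathsf S_\nu$ the Schur polynomials, both sides equal
\[
\sum_\nu \mathsf S_\nu(a)\mathsf S_\nu(s)\prod_{(i,j)\in\nu}\frac{\tau+i-j}{m-i+j},
\]
the left by the dual Cauchy identity and Schur orthogonality, the right by the Cauchy--Binet and Jacobi--Trudi identities. So $Z_\tau$ is computable in time $O(N^3)$.

For a unit vector $v$, let $U_v$ be a unitary matrix with first column $v$, obtained by a fixed Householder rule and real when $v$ is real. Split $U_v^\dagger AU_v$ into blocks $A_{ij}$, with $A_{11}=v^\dagger Av$, and set
\[
A_v=A_{22}-\frac{s_1A_{21}A_{12}}{1+s_1A_{11}},\qquad s'=(s_2,\dots,s_m).
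\]
Taking a Schur complement gives
\begin{equation}\label{eq:rec}
f\big(A,s,U_v(1\oplus U')\big)=\ln(1+s_1v^\dagger Av)+f(A_v,s',U').
\end{equation}
The matrix $(I+s_1A_v)^{-1}$ is the compression of $(I+s_1A)^{-1}$ to $v^\perp$, and for $s_1=0$ the matrix $A_v$ is the compression of $A$. Hence the eigenvalues of $A_v$ interlace those of $A$, and stay in $[1/\kappa,\kappa]$. The \emph{gain} of $v$ is
\[
\phi_\tau(v)=(1+s_1v^\dagger Av)^\tau\,Z_\tau(A_v,s')/Z_\tau(A,s).
\]
By (\ref{eq:rec}), $\phi_\tau$ has mean $1$ on the complex unit sphere. The next two lemmas control it uniformly in the dimension.

\begin{lem}\label{lem:slope}
For all $\tau$ and $v$, $|\partial_\tau\ln\phi_\tau(v)|\le C_\kappa:=\ln(1+\kappa^2)+2\ln\kappa$.
\end{lem}
\begin{IEEEproof}
Let $M(a,s)=\partial_\tau\ln Z_\tau$. This is the mean of $f$ under Haar measure tilted by $e^{\tau f}$. We claim that for ordered positive spectra $a\le\tilde a$,
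\begin{equation}\label{eq:mono}
0\le M(\tilde a,s)-M(a,s)\le\sum_i\ln(\tilde a_i/a_i).
\end{equation}
By symmetry and continuity, assume that both spectra are simple and that $0=s_0<s_1\le\dots\le s_m$. Deflate along the columns of $U$, obtaining spectra $a=a^{(0)},\dots,a^{(m-1)}$. Since $1+s_1v^\dagger Av=\det(I+s_1A)/\det(I+s_1A_v)$,
\begin{equation}\label{eq:array}
f=\sum_{k=0}^{m-1}\sum_i\ln\frac{1+s_{k+1}a_i^{(k)}}{1+s_ka_i^{(k)}},
\end{equation}
which is nondecreasing in every entry.

The compression of a Hermitian matrix with simple spectrum $x$ to a uniform complex hyperplane has a spectrum $y$ whose density is proportional to $|\Delta(y)/\Delta(x)|$ on the interlacing set, where $\Delta$ is the Vandermonde product \cite{Bar}. The substitution $x_i=(1+s_ka_i)^{-1}$ changes $\Delta$ only by factors that each involve one variable. So the Vandermonde products telescope. With the tilt (\ref{eq:array}) included, the density of $(a^{(1)},\dots,a^{(m-1)})$ has the form
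\[
\pi_a=C(a)\prod_{k\ge1}\prod_i\psi_k(a_i^{(k)})\cdot\mathbf 1\{\text{consecutive spectra interlace}\},
\]
with $\psi_k$ independent of $a$. Interlacing is preserved by coordinatewise minima and maxima, so $\pi_a(x)\pi_{\tilde a}(y)\le\pi_a(x\wedge y)\pi_{\tilde a}(x\vee y)$. The Holley--Preston inequality \cite{Pre} states that, under this condition, every bounded increasing function has a mean under $\pi_{\tilde a}$ at least as large as under $\pi_a$. With (\ref{eq:array}), this proves the first inequality in (\ref{eq:mono}). The second follows from the first and the identity
\[
M(a,s)=\sum_i\ln(a_is_i)+M(1/a,1/s).
\]

The spectrum of $A_v$ lies between $(a_2,\dots,a_m)$ and $(a_1,\dots,a_{m-1})$. By (\ref{eq:mono}), the oscillation of $\partial_\tau\ln\phi_\tau(v)$ over $v$ is at most $\ln(1+\kappa^2)+\ln(a_1/a_m)\le C_\kappa$. Its mean under the density $\phi_\tau$ is zero, and the lemma follows.
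\end{IEEEproof}

Cut $[1/\kappa,\kappa]$ into $k$ equal intervals, let $\Pi_j$ be the nonzero spectral projectors of $A$ on these intervals, and put $w(v)=(|\Pi_jv|^2)_j$.

\begin{lem}\label{lem:cont}
For each $\eta>0$ there are $k$ and $\zeta>0$, depending only on $\eta$ and $\kappa$, such that $\|w(v)-w(\tilde v)\|_\infty\le\zeta$ implies $|\ln\phi_\tau(v)-\ln\phi_\tau(\tilde v)|\le\eta\tau$ for all $\tau\ge0$.
\end{lem}
\begin{IEEEproof}
The moments satisfy $|v^\dagger A^jv-\tilde v^\dagger A^j\tilde v|\le\kappa^j(2j/k+k\zeta)$. So any fixed number of them can be made as close as desired. The matrix $0\oplus A_v$ is unitarily equivalent to
\[
(I-vv^\dagger)(A-uAvv^\dagger A)(I-vv^\dagger),\qquad u=s_1/(1+s_1v^\dagger Av).
\]
Hence, for a polynomial $h$, the difference $\tr h(A_v)-\tr h(A)$ is a polynomial in $u$ and finitely many moments, with coefficients independent of $m$. Therefore $\tr h(A_v)-\tr h(A_{\tilde v})$ can be made arbitrarily small for any fixed finite set of polynomials.

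By interlacing, the eigenvalue counting functions of $A_v$ and $A_{\tilde v}$ differ by at most $1$. Thus, for Lipschitz $h$,
\[
|\tr h(A_v)-\tr h(A_{\tilde v})|\le\|h'\|_{L^1[1/\kappa,\kappa]}.
\]
The derivatives of $h_z(a)=(\ln a-z)_+$, $|z|\le\ln\kappa$, form a compact subset of $L^1$, so finitely many polynomials approximate all of them. We can therefore choose $k$ and $\zeta$ so that the difference is at most $\eta/2$ for every $h_z$, and so that $\ln(1+s_1v^\dagger Av)$ also changes by at most $\eta/2$.

Let $x$ and $\tilde x$ be the decreasing log-spectra of $A_v$ and $A_{\tilde v}$. Since $\sum_{i\le j}x_i=\min_z[jz+\tr h_z(A_v)]$, all partial sums of $\tilde x-x$ have modulus at most $\eta/2$.

Write $\ln Z_\tau(A_v,s')=F(x)$. For $S\succeq0$,
\[
\det(I+\operatorname{diag}(e^x)S)=\sum_J(\det S_{JJ})\,e^{\sum_{i\in J}x_i}
\]
has nonnegative coefficients. So $F$ is convex and symmetric, with partial derivatives in $[0,\tau]$. In particular $\tau\ge\partial_1F(x)\ge\partial_2F(x)\ge\dots\ge0$. Summation by parts gives $F(\tilde x)-F(x)\ge\nabla F(x)\cdot(\tilde x-x)\ge-\eta\tau/2$. Exchanging $x$ and $\tilde x$ completes the proof.
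\end{IEEEproof}

\section{Quantization in Polynomial Time}

Let $U$ now be Haar distributed on $O(n)$ if $\LL=\RR$ and on $U(n)$ if $\LL=\CC$. For $R\ge0$ define
\[
V(R)=V(A,s,R)=\inf_{\tau>0}\frac{R+\ln\E\,e^{\tau f(A,s,U)}}{\tau}.
\]
This function is nondecreasing and concave, and $0\le V\le\max_Uf$. Jensen's and Markov's inequalities give, for any fixed $U_1,\dots,U_K$ in the group,
\begin{gather}
\E\max_if(A,s,UU_i)\le V(\ln K),\label{eq:V1}\\
\Pr\{f>V(R)\}\le e^{-R},\qquad \Pr\{f\ge y\}\ge e^{-R}\ \Rightarrow\ V(R)\ge y.\label{eq:V2}
\end{gather}
By (\ref{eq:V1}), no codebook exceeds $V$ on average over the rotations of $A$. The following theorem nearly reaches $V$ for every rotation.

\begin{thm}\label{thm:main}
For $0<\epsilon<1$ and $\kappa\ge1$ there is $p_0$ with the following property. Let $\min(p,n-p)\ge p_0$ and $\epsilon np\le R\le np/\epsilon$. Let $A\in\LL^{n\times n}$ be Hermitian with spectrum in $[1/\kappa,\kappa]$, and let $s\in[0,\kappa]^n$ have $s_i=0$ for $i>p$. A deterministic encoder computes in time $O(n^4p)$ a string of length at most $R$. From this string a decoder, which does not depend on $A$ or $s$, computes in time $O(n^3)$ a unitary $U\in\LL^{n\times n}$ with
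\[
f(A,s,U)\ge V(A,s,R)-\epsilon p.
\]
The implied constants depend only on $\epsilon$ and $\kappa$.
\end{thm}

For the chordal distance the restriction on $p$ and the upper bound on the rate can both be removed.

\begin{thm}\label{thm:gr}
For $\epsilon>0$ there is $n_0$ such that, for all $n\ge n_0$, $0<p<n$ and integers $\mathsf B\ge\epsilon t$, there is a deterministic $\mathsf B$-bit quantizer $Q\mapsto\hat Q$ on $\Gr$ with
\[
\max_Q d_c^2(\hat Q,Q)\le(1+\epsilon)D^*(2^{\mathsf B}).
\]
Encoding takes time $O(n^4p+\mathsf B)$ and decoding takes time $O(n^3+\mathsf B)$, with constants depending only on $\epsilon$.
\end{thm}

\subsection{Coding One Vector}

We begin with a code in a fixed dimension $b$. Let $\gamma_b=\mathcal N(0,I_b)$, and let $\ell$ denote codeword length.

\begin{lem}\label{lem:table}
For $L\ge1$ and $b\ge5$ there are a finite set $\mathcal D\subset\RR^b$ and a prefix code for the points $bz+c$, $z\in\mathbb Z^b$, $c\in\mathcal D$, with the following property. Let $\nu=\mathcal N(u,\Sigma)$ with $L^{-1}I\preceq\Sigma\preceq LI$, and let $z$ be $u/b$ rounded toward zero. For every polynomial $q$ of degree at most two,
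\[
\min_{x\in bz+\mathcal D}[\ell(x)+q(x)]\le\E_\nu q+\KL(\nu\|\gamma_b)+C_L\ln b.
\]
\end{lem}
\begin{IEEEproof}
First let $\|u\|_\infty<b$, so that $z=0$. The function $g=\ln(d\nu/d\gamma_b)$ is quadratic, and $\E_\nu|g|=O_L(b^3)$. A centered quadratic polynomial $Y$ of a Gaussian vector satisfies $\E Y^4\le81(\E Y^2)^2$ \cite{Jan}. By H\"older's inequality, $\Pr\{Y\le0\}\ge1/324$. Apply this to $q+g$, and apply Markov's inequality to $|g|$. For an integer $J=O_L(b^3)$ and some integer $j\in[-J,J]$, the set
\[
\Omega=\{q+g\le\E_\nu(q+g),\ \ j\le g<j+1\}
\]
has $\nu(\Omega)\ge1/(648(2J+1))$. Hence $\gamma_b(\Omega)\ge\varepsilon_j:=e^{-j-1}/(648(2J+1))$.

Sets cut out by three quadratic inequalities have VC dimension $O(b^2)$. By the $\varepsilon$-net theorem \cite{HW,BEHW}, for each $|j|\le J$ with $\varepsilon_j\le1$ there is a set $\mathcal D_j$ of
\[
O\big(b^2\varepsilon_j^{-1}\ln(2/\varepsilon_j)\big)\le e^jb^{O_L(1)}
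\]
points that meets every such set of $\gamma_b$-measure at least $\varepsilon_j$. Let $\mathcal D=\bigcup_j\mathcal D_j$, and code a point by $j$ and its index in $\mathcal D_j$. A point $x\in\mathcal D_j\cap\Omega$ has $\ell(x)\le g(x)+O_L(\ln b)$, which gives the claim.

In general, send one flag bit for $z=0$. If $z\ne0$, also send its coordinates in signed unary, at length $(2b+\|z\|_1)\ln2\le|bz|^2/2$. Translating $\nu$ by $-bz$ lowers the divergence by at least $|bz|^2/2$, because $|u|^2\ge|bz|^2+|u-bz|^2$. The first case applies to the translate.
\end{IEEEproof}

A product of these codes can meet several global quadratic constraints at the optimal rate.

\begin{lem}\label{lem:vec}
Fix $k$ and $\eta>0$. For all large $d$ there is a prefix code for unit vectors in $\RR^d$ with the following property. Let $\Pi_j$ be at most $k$ orthogonal projectors with sum $I$ and ranks $d\pi_j>0$, and let $w$ be a positive probability vector. In time $O(d^3)$ one finds a codeword $v$, decodable in time $O(d)$, with
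\[
\max_j\big||\Pi_jv|^2-w_j\big|\le\eta,\qquad \ell(v)\le\tfrac d2\KL(\pi\|w)+\eta d.
\]
\end{lem}
\begin{IEEEproof}
Take $L$ large and then $b$ large, depending on $\eta$. Let $\sigma_j$ be $w_j/\pi_j$ clipped to $[1/L,L]$, and put $\Sigma=\sum_j\sigma_j\Pi_j$. Choose $u$ with $|\Pi_ju|^2=d(w_j-L\pi_j)_+$. Then $|u|^2\le d$, and $X\sim\nu=\mathcal N(u,\Sigma)$ satisfies
\begin{equation}\label{eq:gauss}
w_j\le\tfrac1d\E|\Pi_jX|^2\le w_j+\tfrac{\pi_j}L,\qquad
\KL(\nu\|\gamma_d)\le\tfrac d2\big(\KL(\pi\|w)+\tfrac2L\big).
\end{equation}
The last bound uses $\pi_j\ln(w_j/(L\pi_j))\le w_j/L$. Also $\KL(\nu\|\gamma_d)=O(d)$. We may assume that $b$ divides $d$: append fewer than $b$ independent standard coordinates, with a projector of their own, and let the decoder discard them.

Choose $x=(x_1,\dots,x_{d/b})$ one block at a time. Given $X_{<i}=x_{<i}$, the block $X_i$ has a law $\mathcal N(u_i,\Sigma_i)$ with $L^{-1}I\preceq\Sigma_i\preceq LI$, and $\prod_i\det\Sigma_i=\det\Sigma$. Put
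\[
M_{j,i}=\E\big[|\Pi_jX|^2\,\big|\,X_{\le i}=x_{\le i}\big]-\E|\Pi_jX|^2,\qquad \Delta_{j,i}=M_{j,i}-M_{j,i-1}.
\]
Each $\Delta_{j,i}$ is a quadratic polynomial in $x_i$ with conditional mean zero. With $\lambda=d^{-1/2}$, Lemma \ref{lem:table} yields an $x_i$ such that
\[
\ell(x_i)+2\lambda\sum_jM_{j,i-1}\Delta_{j,i}-\tfrac12|x_i|^2\le-\tfrac12(b+\ln\det\Sigma_i)+C_L\ln b.
\]
Sum over $i$, and write $M_j=|\Pi_jx|^2-\E|\Pi_jX|^2$ for the final values:
\begin{equation}\label{eq:sum}
\ell(x)+\sum_j\big(\lambda M_j^2-\tfrac12M_j\big)\le\KL(\nu\|\gamma_d)+\frac{C_Ld\ln b}{b}+\lambda\sum_{j,i}\Delta_{j,i}^2.
\end{equation}

It remains to bound the last sum. The innovations $\xi_i=x_i-u_i$ are $O(1)$, because $\mathcal D$ is finite. The block Cholesky factorization $\Sigma=T\operatorname{diag}(\Sigma_i)T^\top$ gives $x=u+T\xi$, with $\|T\|\le L$. Thus $\Delta_{j,i}=2\xi_i^\top g_{j,i}+O(1)$, where $g_j=T^\top\Pi_ju+N_j\xi$ and $N_j$ is the strictly lower block triangular part of $T^\top\Pi_jT$. By dyadic splitting, $N_j$ is a sum of at most $\lceil\log_2d\rceil$ matrices, each a direct sum of submatrices of $T^\top\Pi_jT$. So $\|N_j\|=O(\ln d)$ and $\sum_{j,i}\Delta_{j,i}^2=O(d\ln^2d)$.

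Since $M_j/2\le\lambda M_j^2/2+1/(8\lambda)$, inequality (\ref{eq:sum}) gives $M_j=O(d^{3/4})$ and
\[
\ell(x)\le\KL(\nu\|\gamma_d)+C_Ld(\ln b)/b+o(d).
\]
By (\ref{eq:gauss}), $v=x/|x|$ has the stated properties. The matrices involved are computed in time $O(d^3)$, and each block needs a search of bounded size.
\end{IEEEproof}

Combining this code with Lemma \ref{lem:cont} produces a vector whose gain pays for its length.

\begin{lem}\label{lem:step}
Fix $\eta,\Theta>0$ and $\kappa$. There is $m_0$ such that, for $m_0\le m\le n$, there is a prefix code for unit vectors in $\LL^m$ with the following property. Given $A\in\LL^{m\times m}$ and $s$ as in Section \ref{sec:defl}, one finds in time $O(m^3)$ a list of $O(1)$ codewords which, for every $\tau\in[0,\Theta n]$, contains a $v$ with
\begin{equation}\label{eq:pay}
\tfrac2\beta\ell(v)\le\ln\phi_\tau(v)+\eta n.
\end{equation}
If $A$ is real, then for these $\tau$ the mean of $\phi_\tau^{1/2}$ on the real unit sphere is at most $e^{\eta n}$.
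\end{lem}
\begin{IEEEproof}
Take $k$ and $\zeta$ from Lemma \ref{lem:cont} with tolerance $\eta/(4\Theta)$. Choose an integer $G$ with $(k+1)/G\le\min(\zeta/2,\eta/4)$. Round each coordinate of $w(v)$ up to a multiple $\bar w_j$ of $1/G$. Up to a null set, this divides the complex sphere into at most $G^k$ cells $E$. On a cell, $w(v)$ is within $\zeta/2$ of $w^*=\bar w/\sum_j\bar w_j$.

Let $m_j=m\pi_j$ be the rank of $\Pi_j$. For uniform complex $v$, the vector $w(v)$ is Dirichlet with parameters $m_j$. Bounding its density, and using $\sum_j\bar w_j\le1+k/G$, gives
\[
\Pr\nolimits_\CC(E)\le\frac{(m-1)!}{\prod_j(m_j-1)!}\prod_j\bar w_j^{m_j-1}
\le(mG)^ke^{mk/G}e^{-m\KL(\pi\|w^*)}.
\]
For each $\bar w$, apply Lemma \ref{lem:vec} in dimension $\beta m$ to list a codeword $v$ with $\|w(v)-w^*\|_\infty\le\zeta/2$ and $\frac2\beta\ell(v)\le m\KL(\pi\|w^*)+\eta m/4$. Since $\phi_\tau$ has mean $1$, some cell has $\Pr_\CC(E)\sup_E\phi_\tau\ge G^{-k}$. By Lemma \ref{lem:cont}, its codeword satisfies
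\[
\ln\phi_\tau(v)\ge m\KL(\pi\|w^*)-\eta m/4-k\ln(mG^2)-\eta n/4.
\]
This proves (\ref{eq:pay}) for large $m$.

Now let $A$ be real, and let $g,g'$ be independent real standard Gaussian vectors. The value of $w$ at the direction of $g+\mathrm ig'$ is a convex combination of its values at the directions of $g$ and $g'$. Cells are convex in $w$, so $\Pr_\CC(E)\ge\Pr_\RR(E)^2$. Lemma \ref{lem:cont} gives $\Pr_\CC(E)\sup_E\phi_\tau\le e^{\eta n/4}$. The real mean of $\phi_\tau^{1/2}$ is therefore at most $G^ke^{\eta n/8}$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Iterating (\ref{eq:pay}) at a fixed $\tau$ would control only one linear combination of the length and of $f$. To control both, the encoder adapts $\tau$ along the way. Set
\[
\sigma=\frac{\epsilon}{4(1+\ln(1+\kappa^2))},\quad \eta=\frac{\sigma\epsilon}2,\quad
\Theta=\lceil8/\epsilon^2\rceil,\quad \lambda=\frac{\sqrt p}{n},\quad R'=(1-\sigma)R,
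\]
and let $\mathcal T=\{0,1,\dots,\Theta n\}$. The target value is
\[
y=\min_{\tau\in\mathcal T\setminus\{0\}}\frac{\frac2\beta R'+\ln Z_\tau(A,s)}\tau.
\]

The encoder chooses $v_1,\dots,v_p$, with $v_i\in\LL^{n-i+1}$, and deflates after each choice. The decoder returns $U=U_{v_1}(1\oplus U_{v_2})\cdots(I_{p-1}\oplus U_{v_p})$. Let $\ell_i$ be the total length of the first $i$ codewords, and let $\Lambda_i(\tau)$ be $\ln Z_\tau(A,s)$ plus the logarithms of their gains. By (\ref{eq:rec}), $\Lambda_i$ is a log moment generating function, hence convex, and $\Lambda_p(\tau)=\tau f(A,s,U)$. At step $i$ the encoder takes the member of the list in Lemma \ref{lem:step} that minimizes
\[
\Psi_i=\tfrac2\beta\ell_i+\max_{\tau\in\mathcal T}\big[\tau y-\Lambda_i(\tau)-\lambda\tau^2\big].
\]
By (\ref{eq:Z}) a step takes time $O(n^4)$. The choice of $y$ gives $\Psi_0\le\frac2\beta R'$.

Let $\tau_*$ attain the maximum in $\Psi_{i-1}$. The bracket there has second differences at most $-2\lambda$. At distance $j$ from $\tau_*$ it is therefore smaller by at least $\lambda j(j-1)$. Take the listed $v$ that satisfies (\ref{eq:pay}) at $\tau_*$. By Lemma \ref{lem:slope}, at distance $j$ from $\tau_*$ we have $\frac2\beta\ell(v)-\ln\phi_\tau(v)\le\eta n+C_\kappa j$. Consequently
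\[
\Psi_i-\Psi_{i-1}\le\eta n+\max_{j\ge0}[C_\kappa j-\lambda j(j-1)]\le\eta n+\frac{(C_\kappa+1)^2}{4\lambda}.
\]
As $\sigma R\ge2\eta np$, for large $p_0$ this yields
\[
\Psi_p\le\tfrac2\beta R'+\eta np+(C_\kappa+1)^2n\sqrt p/4\le\tfrac2\beta R.
\]
Taking $\tau=0$ in $\Psi_p$ shows $\ell_p\le R$. Taking $\tau=\Theta n$ shows
\begin{equation}\label{eq:yf}
y-f(A,s,U)\le\frac{2R}{\Theta n}+\Theta\sqrt p\le\frac{\epsilon p}2.
\end{equation}

Finally we compare $y$ with $V$. For Haar measure over $\LL$ and $\tau\in\mathcal T$,
\[
\ln\E\,e^{\beta\tau f/2}\le\tfrac\beta2\ln Z_\tau(A,s)+\eta np.
\]
For $\LL=\CC$ this is trivial. For $\LL=\RR$, write $e^{\tau f}$ as $Z_\tau$ times the product of $p$ gains, and apply the last assertion of Lemma \ref{lem:step} to one column at a time. Hence, by the concavity of $V$ and the bounds $0\le V\le p\ln(1+\kappa^2)$,
\[
y\ge V(R'-\eta np)\ge V((1-2\sigma)R)\ge(1-2\sigma)V(R)\ge V(R)-\epsilon p/2.
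\]
Together with (\ref{eq:yf}), this proves the theorem.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:gr}}

Small $p$ and high rates call for a Euclidean gain--shape quantizer.

\begin{lem}\label{lem:ball}
Fix a small $\eta>0$. For all large $d$ and all $R\ge0$, every point of the unit ball of $\RR^d$ can be coded with length at most $R$ and error at most $(1+O(\eta))e^{-R/d}$. Encoding and decoding take time $O_\eta(d+R)$.
\end{lem}
\begin{IEEEproof}
First fix a large dimension $b$. We claim that, for every $\varrho\le1$, the unit ball of $\RR^b$ has a covering by $e^{\eta b}\varrho^{-b}$ balls of radius $(1+\eta)\varrho$ that can be indexed in time $O(1+\ln(1/\varrho))$. For $\varrho$ bounded below, finitely many tables suffice, since $O(b^{5/2}\varrho^{-b})$ balls of radius $\varrho$ cover the unit ball \cite{Rog2}. For small $\varrho$, cover the ball by a fixed set of equal cubes with at most twice its volume, and divide each into $j^b$ subcubes. Cover each subcube by a scaled copy of one fixed covering of a cube by equal balls, of density at most $e^{\eta b}/2$. Such a covering exists because $\RR^b$ has coverings of density $O(b\ln b)$ \cite{Rog1}. A suitable $j$ gives the claim.

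Now split the point into $N$ blocks with lengths in $[b,2b)$. Round the block norms up to multiples of $\eta/\sqrt N$. The vector of rounded norms has norm at most $1+\eta$, and its unary code has length $O(N/\eta)$, which is below $\eta d/2$ for large $b$. Divide each nonzero block by its rounded norm and use the covering with $\varrho=e^{2\eta-R/d}$. If $\varrho>1$, use the single codeword $0$.
\end{IEEEproof}

Taking orthogonal complements, assume $p\le n/2$. Let $\eta$ be small in terms of $\epsilon$. Below, the constants in $O(\eta)$ are absolute, and $o(1)$ is uniform in $p$ and $R$. Write $c=c_{n,p,\beta}$, $R=\mathsf B\ln2$ and $D_0(R)=(ce^R)^{-2/t}$.

\emph{Volume estimates.} Let $W$ be the lower $(n-p)\times p$ block of a uniform orthonormal $p$-frame. Its singular values are the sines of the principal angles between the span of the frame and the coordinate plane. Its density on $\{\|W\|\le1\}$ is proportional to $\prod_i\cos^{\beta-2}\theta_i$ \cite{For}. The value of this density at $0$, times the volume of the unit Frobenius ball, is $c$. So $\mu(B(\delta))\le c\delta^t$ for all $\delta$ when $\LL=\CC$.

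When $\LL=\RR$, the ordered angles have density proportional to
\[
\prod_{i<j}\sin(\theta_i-\theta_j)\sin(\theta_i+\theta_j)\prod_i\sin^{n-2p}\theta_i.
\]
Multiplying all angles by $1-1/n$ maps $B(\delta)$ into its subset where every $\cos\theta_i\ge1/n$. By concavity of the sine, the image has at least $(1-1/n)^t\ge e^{-p}$ times the original measure. Thus $\mu(B(\delta))\le(en)^pc\delta^t$ over both fields. Integrating the union bound, as in the converse of \cite{DLR}, gives
\begin{equation}\label{eq:conv}
D^*(e^R)\ge\int_0^\infty\big(1-e^R(en)^pc\,u^{t/2}\big)_+du=(1-o(1))D_0(R).
\end{equation}

Put $\omega=(1+\eta)(1+\sqrt{p/(n-p)})\le3$. A standard Gaussian $(n-p)\times p$ matrix has norm at most $\sqrt{n-p}+\sqrt p+o(\sqrt n)$ with probability tending to one \cite{DS}. So for large $n$, at least half of the Frobenius ball of radius $\delta$ satisfies $\|W\|\le\omega\delta/\sqrt p$. The density of $W$ is smallest at $0$, whence
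\begin{equation}\label{eq:low}
\Pr\{\|W\|_F\le\delta,\ \|W\|\le\omega\delta/\sqrt p\}\ge\tfrac12c\delta^t\qquad(\delta\le\sqrt p/\omega).
\end{equation}
Taking $\delta=\sqrt p/\omega$ here, and $\delta=\sqrt p$ in the upper bound, shows
\begin{equation}\label{eq:c}
(1-o(1))p/\omega^2\le c^{-2/t}\le(1+o(1))p.
\end{equation}

\emph{Bounded rate, large $p$.} For $0<\alpha<1$ let
\[
g_\alpha(P,Q)=-\frac1\alpha\sum_i\ln(1-\alpha\sin^2\theta_i),\qquad
d_c^2\le g_\alpha\le\frac{d_c^2}{1-\alpha\max_i\sin^2\theta_i}.
\]
Fix an absolute $\alpha_1<1$ with $g_{\alpha_1}\ge\sum_i\theta_i^2$. It exists because the one-variable inequality holds near $0$ for all $\alpha\ge3/4$, by Taylor expansion, and holds on the rest of $[0,\pi/2]$ for $\alpha$ near $1$, by compactness and $-\ln\cos^2\theta>\theta^2$.

Take $A=I+\frac{2\alpha}{1-\alpha}\Pi_Q$, where $\Pi_Q$ projects onto $Q$, and $s_1=\dots=s_p=1$. If $P$ is spanned by the first $p$ columns of $U$, then $f(A,s,U)=\text{const}-\alpha g_\alpha(P,Q)$. We use Theorem \ref{thm:main} with tolerance $\eta^3$ and $\alpha\in\{\eta,\alpha_1\}$. Let $p_0$ be its threshold and suppose $p\ge p_0$. Let $R_0$ be $\frac t2\ln(1/\eta)$, rounded to a whole number of bits. By (\ref{eq:c}), $D_0(R_0)$ lies between $\eta p/10$ and $2\eta p$.

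For $R\le R_0$ take $\alpha=\eta$. Theorem \ref{thm:main} with (\ref{eq:V1}) and (\ref{eq:conv}) gives, for every $Q$,
\[
d_c^2(P,Q)\le\frac{D^*(e^R)}{1-\eta}+\eta^2p=(1+O(\eta))D^*(e^R).
\]
For $R>R_0$ take $\alpha=\alpha_1$ and the budget $R_0$. With $\delta^2=2^{2/t}D_0(R_0)$, the event in (\ref{eq:low}) has probability at least $e^{-R_0}$, and $g_{\alpha_1}\le(1+O(\eta))\delta^2$ on it. By (\ref{eq:V2}) and Theorem \ref{thm:main}, the output $P$ satisfies
\begin{equation}\label{eq:geo}
\sum_i\theta_i^2\le(1+O(\eta))D_0(R_0).
\end{equation}

\emph{Bounded rate, $p<p_0$.} Here let $R_0$ be $\frac t2\ln(p_0/\eta)$, rounded as before. For $R\le R_0$, code an orthonormal basis $X$ of $Q$ by Lemma \ref{lem:ball}, and let $P$ be a $p$-plane containing the columns of the reproduction $\hat X$. By (\ref{eq:c}) and $p/n\to0$,
\[
d_c^2(P,Q)\le\|X-\hat X\|_F^2\le(1+O(\eta))pe^{-2R/(\beta np)}\le(1+O(\eta))D_0(R).
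\]
By (\ref{eq:conv}) this suffices. At the budget $R_0$ the bound is $O(\eta)$, so all angles are small and (\ref{eq:geo}) holds again.

\emph{High rate.} Let $R>R_0$, and begin with a plane $P$ satisfying (\ref{eq:geo}). In an orthonormal basis adapted to $P$, associate with $Y\in\LL^{(n-p)\times p}$ the span $P_Y$ of the first $p$ columns of $e^{J(Y)}$, where
\[
J(Y)=\begin{pmatrix}0&-Y^\dagger\\Y&0\end{pmatrix}.
\]
A singular value decomposition gives $Q=P_Y$ with $\|Y\|_F^2=\sum_i\theta_i^2$. Both off-diagonal blocks of $e^{-J(Y)}e^{J(Y')}$ have Frobenius norm $d_c(P_Y,P_{Y'})$. Hence
\[
2d_c^2(P_Y,P_{Y'})\le\|e^{J(Y)}-e^{J(Y')}\|_F^2\le2\|Y-Y'\|_F^2.
\]
Code $Y$ by Lemma \ref{lem:ball}, in dimension $t$ and with the remaining length $R-R_0$. The squared error is at most
\[
(1+O(\eta))D_0(R_0)e^{-2(R-R_0)/t}=(1+O(\eta))D_0(R),
\]
and (\ref{eq:conv}) applies. In every case, pad the string to $\mathsf B$ bits.\hfill$\blacksquare$

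\begin{example}
For large $K$, the bounds of \cite{DLR} place $D^*(K)$ between $\frac t{t+2}$ and $\Gamma(1+\frac2t)$ times $(c_{n,p,\beta}K)^{-2/t}$, asymptotically. Theorem \ref{thm:gr} reaches this value within a factor $1+\epsilon$ without a search of the codebook. It applies equally to $p=n/2$ at one tenth of a bit per dimension, where the small ball formula is not available.
\end{example}

\section{Application to MIMO Systems with Quantized Covariance Feedback}

Consider the channel $\mathbf Y=\mathbf H\mathbf X+\mathbf W$ with $n$ transmit antennas, any number of receive antennas and standard complex Gaussian noise. The receiver knows $\mathbf H$ and returns an index $\varphi(\mathbf H)$ of $R_{\rm fb}$ bits, which selects the input covariance. With transmit power $\rho$, the optimal information rate is
\begin{equation}\label{eq:I}
\mathcal I^*=\sup_{\{\Sigma_i\},\,\varphi}\E\ln\det\big(I+\mathbf H\Sigma_{\varphi(\mathbf H)}\mathbf H^\dagger\big),
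\end{equation}
over codebooks of $2^{R_{\rm fb}}$ matrices $\Sigma_i\succeq0$ with $\tr\Sigma_i\le\rho$. This is the capacity formula of \cite{LLC}, with the power constraint imposed on each codeword. The power on/off strategy of \cite{DLR} restricts the $\Sigma_i$ to multiples of projectors of a prescribed rank, with trace $\rho$.

\begin{thm}\label{thm:mimo}
For $\epsilon,\gamma>0$ there is $n_0$ such that, for $n\ge n_0$, $\rho>0$ and integer $R_{\rm fb}\ge\epsilon n^2$, there are a codebook and a feedback function with
\[
\E\ln\det\big(I+\mathbf H\Sigma_{\varphi(\mathbf H)}\mathbf H^\dagger\big)\ge\mathcal I^*-\epsilon n
\]
simultaneously for all laws of $\mathbf H$ that are invariant under right multiplication by $U(n)$ and satisfy $\rho\,\E\|\mathbf H\|_F^2\le\gamma n^2$. The index is computed from $\mathbf H^\dagger\mathbf H$ in time $O(n^5+R_{\rm fb})$, and the covariance from the index in time $O(n^3+R_{\rm fb})$, with constants depending on $\epsilon$ and $\gamma$. The same holds if both the codebook and (\ref{eq:I}) are restricted to the power on/off strategy of any prescribed rank.
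\end{thm}

For i.i.d.\ Rayleigh fading with $L_R$ receive antennas, the hypothesis reads $\rho L_R\le\gamma n$.

\begin{IEEEproof}
Put $A=\rho\mathbf H^\dagger\mathbf H/n$, $S=n\Sigma/\rho$ and $F(A,S)=\ln\det(I+AS)$. Then $\tr S\le n$ and $\E\tr A\le\gamma n$. Let $\kappa$ be a large integer, and let $\bar A$ be $A$ with its eigenvalues clipped to $[1/\kappa,\kappa]$. Lowering an eigenvalue of either argument from $u$ to $\kappa$ reduces $F$ by at most $\ln(u/\kappa)\le u/\kappa$. Adding $I/\kappa$ to $A$ raises $F$ by at most $\tr S/\kappa$. Thus
\begin{equation}\label{eq:clip}
F(\bar A,S)-n/\kappa\le F(A,S)\le F(\bar A,S)+\tr A/\kappa.
\end{equation}
Also, $F(\bar A,\cdot)$ is $\kappa$-Lipschitz in the trace norm.

Round $S$ down to $\bar S\preceq S$, keeping its eigenvectors, as follows. Cap its eigenvalues at $\kappa$ and round them down to multiples of $\kappa^{-2}$. Then group them, starting from the smallest, into blocks of $h=\lceil n/\kappa^3\rceil$. Replace the lowest block by zeros and each other block by its minimum. The three operations lower $F(\bar A,\cdot)$ by at most $n/\kappa$, $n/\kappa$ and $h\kappa^2\le2n/\kappa$. The resulting decreasing spectra lie in a set $\mathcal S$ whose size is bounded in terms of $\kappa$, and they vanish beyond position $p=n-h$.

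Let $R=R_{\rm fb}\ln2$, $\bar R=\min\{R,\,2n^2\ln(3\kappa^2)\}$ and $V^*=\max_{s\in\mathcal S}V(\bar A,s,\bar R)$. We claim that
\begin{equation}\label{eq:upper}
\mathcal I^*\le\E V^*+(\gamma+6)n/\kappa+O(1).
\end{equation}
Condition on the spectrum of $A$, so that its eigenvectors may be taken Haar distributed. Suppose $R=\bar R$. By (\ref{eq:V2}) and a union bound, every codebook satisfies
\[
\max_iF(\bar A,\bar S_i)\le\max_{s\in\mathcal S}V(\bar A,s,R+n)\le(1+n/R)V^*=V^*+O(1)
\]
except with probability $e^{-n}$, and $F(\bar A,\bar S_i)=O(n)$ always. Suppose instead $R>\bar R$. A volume comparison in $\RR^{2n^2}$ covers $U(n)$ by $(3\kappa^2)^{2n^2}$ operator norm balls of radius $\kappa^{-2}$ centered in $U(n)$. Every such ball therefore has Haar measure at least $e^{-\bar R}$. Centering one at a maximizer of $f$, (\ref{eq:V2}) gives $V(\bar A,s,\bar R)\ge\max_Uf(\bar A,s,U)-2n/\kappa$. In both cases (\ref{eq:upper}) follows from (\ref{eq:clip}) and the rounding loss.

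The receiver runs Theorem \ref{thm:main} on $\bar A$ for each $s\in\mathcal S$, with tolerance $1/\kappa$ and budget $\bar R-O(1)$. Its hypotheses hold when $\kappa$, and then $n$, are large. The receiver sends the best $s$ and its string, padded to $R_{\rm fb}$ bits. The transmitter uses $S=U\operatorname{diag}(s)U^\dagger$, which has trace at most $n$. By (\ref{eq:clip}) and the concavity of $V$,
\[
F(A,S)\ge V^*-2n/\kappa-O(1)
\]
for every channel matrix. Comparing with (\ref{eq:upper}) and taking $\kappa>2(\gamma+8)/\epsilon$ proves the first assertion.

For the power on/off strategy, let $\mathcal S$ consist of the one rounded on/off spectrum. The transmitter uses the decoded $U$ with the unrounded spectrum, which can only increase the rate.
\end{IEEEproof}

\section{Conclusion}

In large dimension, and at rates per dimension bounded away from zero, exhaustive search is not needed to approach either the distortion rate function of the Grassmann manifold or the optimal information rate of an isotropic MIMO channel with bounded received power per transmit antenna. Both limits are approached by one sequential encoder, guided by a computable unitary integral. The constants grow rapidly as $\epsilon$ decreases, and rounding errors have not been analyzed. A construction whose cost is also polynomial in $1/\epsilon$ remains to be found.

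\end{document}
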